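\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Mbar}{\overline{M}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{The Storage Cost of Greedy Latency in Geo-Distributed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A greedy assignment places one of $k$ files at each node of a weighted network so that, for all $j\le k$, every node finds $j$ different files among its $j$ closest nodes. Such assignments minimize latency and exist on trees, but not in general. We ask how much storage per node guarantees the same latencies on other networks. Measured in files, and in the worst case over the network and over $k$, the answer is $(1+o(1))\ln\ln n$ for networks with $n$ nodes, $\Theta(\sqrt{\ln h})$ for networks with no $K_h$ minor, and $(1+o(1))\ln d$ for networks in $d$-dimensional Euclidean space. Space for five files per node suffices on every planar network. Without coding, general networks can require $\Omega(\ln n)$ files per node. Our upper bounds use linear codes that split files into pieces over a sufficiently large field. Our lower bounds hold for arbitrary codes. They rest on a converse for a version of priority encoding in which different sets of servers may decode different files.
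\end{abstract}

\section{Introduction}

When data is spread over distant sites, the time to read a file is set mostly by how far the request has to travel. Acharya, Kumar, and Cadambe~\cite{akc24} model this by a weighted graph on $n$ nodes that jointly hold $k$ files, with room for one file per node. A node must reach at least $j$ nodes to recover $j$ files. Its $j$-th smallest latency is therefore at least the distance to its $j$-th closest node, counting itself as the first.

Pathegama and Cadambe~\cite{pc26} call an assignment \emph{greedy} if it attains all of these bounds at once. They construct greedy assignments on weighted trees and on certain cycles and dense graphs, and they show that existence is NP-complete to decide for each fixed $k\ge3$.

An operator whose network has no greedy assignment can seldom change its topology, but can add storage. We therefore ask: \emph{how large must the nodes be to deliver the latencies that a greedy assignment would have delivered?} We first answer this for the running example of~\cite{akc24,pc26}.

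\begin{example}\label{ex:cycle}
Take the cycle $A,B,C,D$ with unit weights and three files. Each node should obtain one file at latency $0$ and all three at latency $1$. In other words, each node should decode a file by itself, and any three nodes should decode everything.

Store $W_1,W_2,W_1,W_3$ at $A,B,C,D$. Then cut $W_2+W_3$ into three equal pieces, form their sum as a fourth piece, and give one piece to each node. Any three nodes hold $W_1$, one of $W_2$ and $W_3$, and enough pieces to recover $W_2+W_3$. Thus space for $4/3$ files per node suffices.

This is optimal. Suppose each node has space for $M$ files. Two of the four nodes decode the same file by themselves. Together with any third node they hold at most $3M-1$ files' worth of information, so $3M-1\ge3$.
\end{example}

We determine the worst-case storage requirement for three classes of networks.
\begin{itemize}
\item For networks with $n$ nodes and $k$ files, it is $\ln R+O(\ln\ln R)$, where
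\begin{equation}\label{eq:R}
R=\max\bigl\{16,\ \min\{k,\log_k n\}\bigr\}.
\end{equation}
Its maximum over $k$ is $(1+o(1))\ln\ln n$. It is bounded when $n$ is polynomial in $k$, a regime in which replication can need $\Omega(\ln n)$.
\item For networks with no $K_h$ minor, it is $\Theta(\sqrt{\ln h})$ in the worst case over $n$ and $k$. For planar networks it is less than $5$.
\item For networks in $\mathbb R^d$, it is $(1+o(1))\ln d$ in the worst case over $n$ and $k$.
\end{itemize}
The lower bounds (Sec.~\ref{sec:lower}) apply to all codes, linear or not. The upper bounds (Sec.~\ref{sec:upper}) use linear codes over a large field and allow files to be split.

The first two lower bounds persist if each node only has to match the \emph{mean} of its $k$ greedy latencies. In contrast, space for $3.3$ files per node always suffices to match the mean over the whole network. The unbounded cost thus comes from giving a guarantee to every node.

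\subsection{Related Work}

The model and the latency bounds are from~\cite{akc24}, where it is also observed that an MDS code attains the bound for $j=k$ on every network. Later papers optimize average latency subject to that one bound~\cite{akc25a,akc25b}. The closest work is~\cite{pc26}, whose positive results describe networks that need no extra storage. To our knowledge, the storage needed on the remaining networks has not been studied. For replication on unit-weight graphs, the case $j=k$ is related to domatic partitions~\cite{fhks02} and $r$-configurations~\cite{fyk00}.

In priority encoding transmission~\cite{pet96} and symmetrical multilevel diversity coding~\cite{ryh97,yz99}, any $j$ servers must decode the \emph{first} $j$ files. For $k$ files of equal size the optimal storage is $1+\frac12+\dots+\frac1k$. This gives the best earlier upper bound that we know for our problem, and it can be as large as $\ln n$. We use this code as a building block.

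The converses in~\cite{pet96,ryh97,yz99} rely on a common order of the files, whereas we allow each set of servers to decode \emph{any} $j$ files. Similar freedom appears in pliable index coding~\cite{bf15}. It also appears in growth codes and in the intermediate performance of rateless codes~\cite{kmfr06,s07}, where the received set is random and the decoder is iterative. Our main technical result, Lemma~\ref{lem:converse}, is a converse with this freedom for worst-case sets and arbitrary decoders.

\section{System Model and Latency Targets}\label{sec:model}

A \emph{network} is a connected graph $G=(V,E)$ with $V=[n]=\{1,\dots,n\}$ and positive edge weights. Its shortest-path distance is $\tau$. A network is \emph{in $\mathbb R^d$} if its nodes are distinct points of $\mathbb R^d$ and every pair is joined by an edge weighted by Euclidean distance.

The files $W_1,\dots,W_k$, where $2\le k<n$, are independent and uniform over a common finite alphabet. We normalize the entropy $H$ so that $H(W_f)=1$. An \emph{assignment of capacity $M$} stores at each node $v$ a function $X_v$ of the files with $H(X_v)\le M$. For a set or tuple $S$ of nodes and a set $F\subseteq[k]$, we write $X_S$ and $W_F$ for the corresponding collections. We say that $S$ \emph{decodes} $W_f$ if $W_f$ is a function of $X_S$. The latency $\ell^{(i)}_f$ is the least $r\ge0$ such that $\{v:\tau(i,v)\le r\}$ decodes $W_f$.

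\paragraph{Sites}
Write $u\prec_i v$ if $\tau(i,u)<\tau(i,v)$, or if these distances are equal and $u<v$. The \emph{$j$-site} $S_j(i)$ consists of the first $j$ nodes in the order $\prec_i$. Let $\lambda^{(i)}_j$ be the distance from $i$ to the $j$-th of them, so that $\lambda_1^{(i)}=0$.

\paragraph{Greedy latency}
We keep the latency bounds of the unit-capacity model as the target and let the capacity vary.

\begin{definition}
An assignment \emph{achieves greedy latency} if, for all $i\in V$ and $j\in[k]$, at least $j$ files satisfy $\ell^{(i)}_f\le\lambda^{(i)}_j$. We denote by $M(G,k)$ the infimum of the capacities of such assignments, over all file alphabets.
\end{definition}

It is sufficient that every $S_j(i)$ decode at least $j$ files. The tree theorem of~\cite{pc26} gives $M(G,k)=1$ for every weighted tree.

A weaker requirement is that each node match its own average:
\begin{equation}\label{eq:nodeavg}
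\sum_{f=1}^k\ell^{(i)}_f\le\sum_{j=1}^k\lambda^{(i)}_j\qquad\text{for all }i\in V.
\end{equation}
We write $\Mbar(G,k)$ for the corresponding infimum, so $\Mbar(G,k)\le M(G,k)$. Throughout, $R$ is given by~\eqref{eq:R}, and all implied constants are absolute.

\section{Lower Bounds on Storage}\label{sec:lower}

\begin{theorem}\label{thm:lower}
The following hold.
\begin{itemize}
\item[(a)] For all $2\le k<n$, some unit-weight network with $n$ nodes has $\Mbar(G,k)\ge\ln R-O(\ln\ln R)$.
\item[(b)] For all sufficiently large $h$, there exist $k$ and a unit-weight network of treewidth at most $h-2$, and hence with no $K_h$ minor, such that $\Mbar(G,k)\ge\frac13\sqrt{\ln h}$.
\item[(c)] For all sufficiently large $d$, there exist $k$ and a network in $\mathbb R^d$ with $M(G,k)\ge\ln d-O(\ln\ln d)$.
\end{itemize}
\end{theorem}

All three parts come from the next lemma, which does not refer to a network. Its slack of $2M$ will account for the requesting node's own storage.

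\begin{lemma}\label{lem:converse}
Let $T\ge3$, $k\ge T^2$ and $N\ge2$ be integers with
\[
\eta:=\frac{2(1+\ln k)\ln T}{\ln N}\le1 .
\]
Let $X_1,\dots,X_N$ be functions of the files with $H(X_u)\le M$. Suppose that every $S\subseteq[N]$ with $1\le|S|<T^2$ has a set $F(S)\subseteq[k]$ such that
\begin{equation}\label{eq:pliable}
|F(S)|=|S|,\qquad H(W_{F(S)}\mid X_S)\le2M .
\end{equation}
Then
\[
M\ge2(1-\eta)\ln T-2\ln\ln T-13 .
\]
\end{lemma}

Averaging over uniformly random sets $S$ cannot prove this. If each server stores a few random files, then a typical small set decodes more than enough files. We instead grow a random tuple of servers whose new entries are biased toward the files that the tuple already nearly decodes. This lowers the stored information per entry. We also track the entropy of the tuple itself, to ensure that most of its entries remain distinct.

\begin{proof}
Let $s=\lceil\ln T\rceil<T$. We construct random tuples $U_t\in[N]^{t^2}$ for $t=s,\dots,T$, independently of the files.

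Two kinds of entropy appear. An expression such as $H(X_U\mid W_F)$ is the entropy of stored data, evaluated for each fixed value of $U$ and $F$. It is thus a random number, and $\E$ averages it. We write $\Ent$ for the Shannon entropy, in nats, of the random tuples and sets themselves. Put
\[
\alpha_t=\frac{\E H(X_{U_t})}{t^2},\qquad \beta_t=\frac{\Ent(U_t)}{t^2}.
\]

\emph{Construction.} Let $U_s$ be uniform, so that $\alpha_s\le M$ and $\beta_s=\ln N$. For $s\le t<T$, set
\[
j=t^2,\quad j'=(t+1)^2,\quad b=j'-j,\quad w_t=b/j'.
\]
Write $U=U_t=(u_1,\dots,u_j)$ and $u_{<p}=(u_1,\dots,u_{p-1})$, and let $F=F(\{u_1,\dots,u_j\})$.

To generate a new entry $z$, choose $P\in[j]$ uniformly and independently of $U$. If $P=p$, draw $z$ from the conditional law of $u_p$ given the realized values of $u_{<p}$ and $F$. Consequently, given $P=p$,
\begin{equation}\label{eq:copy}
(u_{<p},F,z)\ \text{ has the law of }\ (u_{<p},F,u_p).
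\end{equation}
(Conditional copies are a familiar device in entropy proofs; see~\cite{zy98}.) Generate $b$ such pairs $(P_q,z_q)$, independently given $U$, and let $U_{t+1}=(U,z_1,\dots,z_b)$.

We have $w_t=1-j/j'\le2\ln\frac{t+1}{t}$, and also $w_t=\frac2{t+1}-\frac1{(t+1)^2}$. Summing gives
\begin{equation}\label{eq:w}
2\ln(T/s)-3\le\sum_{t=s}^{T-1}w_t\le2\ln T .
\end{equation}

\emph{Step 1: most entries are distinct.} The set $F$ takes at most $k^j$ values. By the construction and the chain rule,
\begin{align*}
\Ent(z\mid U)&\ge\Ent(z\mid U,P)\\
&=\frac1j\sum_{p=1}^j\Ent(u_p\mid u_{<p},F)\\
&=\frac1j\Ent(U\mid F)\ \ge\ \beta_t-\ln k .
\end{align*}
Since $\Ent(U_{t+1})=\Ent(U)+b\Ent(z\mid U)$, we obtain $\beta_{t+1}\ge\beta_t-w_t\ln k$. By~\eqref{eq:w}, every $t$ satisfies
\[
\beta_t\ge\ln N-2\ln T\ln k .
\]

Let $\phi=\E|F|$, which is the expected number of distinct entries of $U$. A tuple is determined by its pattern of equal entries, for which there are at most $j^j$ choices, and by the list of its distinct entries. Hence $j\beta_t\le j\ln j+\phi\ln N$. As $\ln j\le2\ln T$, it follows that
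\begin{equation}\label{eq:distinct}
\phi/j\ge1-\eta .
\end{equation}

\emph{Step 2: the information per entry decreases.} For every outcome of the sampling,
\begin{align*}
H(X_{U_{t+1}})\le{}&|F|+H(X_U\mid W_F)\\
&+\sum_{q=1}^bH(X_{z_q}\mid X_{u_{<P_q}},W_F).
\end{align*}
By~\eqref{eq:copy} and the chain rule, each term of the last sum has expectation
\[
\frac1j\sum_{p=1}^j\E H(X_{u_p}\mid X_{u_{<p}},W_F)=\frac1j\,\E H(X_U\mid W_F).
\]
Moreover,~\eqref{eq:pliable} gives
\begin{align*}
H(X_U\mid W_F)&=H(X_U)+H(W_F\mid X_U)-|F|\\
&\le H(X_U)+2M-|F| .
\end{align*}
Taking expectations, dividing by $j'$, and using~\eqref{eq:distinct}, we find
\begin{align*}
\alpha_{t+1}&\le\frac{\phi}{j'}+\alpha_t+\frac{2M-\phi}{j}
=\alpha_t+\frac{2M}{j}-w_t\frac{\phi}{j}\\
&\le\alpha_t+\frac{2M}{t^2}-(1-\eta)w_t .
\end{align*}

\emph{Step 3: summation.} Sum the last inequality over $s\le t<T$. Using $\alpha_s\le M$, $\alpha_T\ge0$, $\sum_{t\ge s}t^{-2}\le2/s$ and~\eqref{eq:w}, we get
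\[
(1+4/s)M\ge2(1-\eta)\ln T-2\ln s-3 .
\]
If $M>2\ln T$, there is nothing to prove. Otherwise $4M/s\le8$, and the lemma follows from $s\le2\ln T$.
\end{proof}

It remains to build networks that force~\eqref{eq:pliable}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N\ge k\ge T^2$ and $T\ge3$. Define $G_{N,T}$ to have \emph{core} nodes $1,\dots,N$ and a \emph{client} node $c_S$ for each $S\subseteq[N]$ with $1\le|S|<T^2$. Join $c_S$ to the members of $S$ by unit-weight edges. This network is connected and has at most $N^{T^2}$ nodes.

We claim that if an assignment of capacity $M$ satisfies~\eqref{eq:nodeavg}, then its core satisfies~\eqref{eq:pliable}. The client $c=c_S$ has $|S|$ nodes at distance $1$. It has at least $N-1\ge k-1$ nodes at distance $2$, because each core node is adjacent to at least $N$ clients. Thus
\[
\sum_{j=1}^k\lambda_j^{(c)}=|S|+2(k-1-|S|)=2k-|S|-2 .
\]
Suppose that $\{c\}$ decodes exactly $a_0$ files and $S\cup\{c\}$ decodes exactly $a_1$. Then $a_0\le M$ and
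\[
\sum_{f=1}^k\ell_f^{(c)}\ge(k-a_0)+(k-a_1).
\]
So~\eqref{eq:nodeavg} implies $a_1\ge|S|-M$. We can therefore choose a set $F(S)$ of $|S|$ files, all but at most $M$ of which are decoded by $S\cup\{c\}$. It satisfies
\[
H(W_{F(S)}\mid X_S)\le H(X_c)+M\le2M,
\]
which proves the claim. Attaching unit-weight leaves to a core node does not affect this argument.

(a) We may assume that $R$ exceeds a large constant, so that $R=\min\{k,\log_kn\}$. Take
\[
T=\bigl\lfloor\sqrt R/\ln R\bigr\rfloor,\qquad N=k^{\lfloor(\ln R)^2\rfloor}.
\]
Then $T^2\le k\le N$ and $N^{T^2}\le k^R\le n$. Add leaves to $G_{N,T}$ until it has $n$ nodes. We have $\eta=O(1/\ln R)$ and $2\ln T=\ln R-O(\ln\ln R)$, so Lemma~\ref{lem:converse} gives the bound.

(b) Take
\[
N=h-2,\quad T=\Bigl\lfloor e^{\frac12\sqrt{(\ln N)/3}}\Bigr\rfloor,\quad k=T^2 .
\]
The sets $[N]\cup\{c_S\}$, in any order, form a path decomposition of $G_{N,T}$ of width $N$. Here $\eta=\frac13+o(1)$, so Lemma~\ref{lem:converse} yields
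\[
M\ge\Bigl(\frac{2}{3\sqrt3}-o(1)\Bigr)\sqrt{\ln h},
\]
and $2/(3\sqrt3)>1/3$.

(c) Take
\[
T=\bigl\lfloor\sqrt d/(\ln d)^2\bigr\rfloor,\quad k=T^2,\quad N=\bigl\lceil e^{(\ln d)^3}\bigr\rceil .
\]
We place the nodes of $G_{N,T}$ in $\mathbb R^{2k}\times\mathbb R^{d'}$, where $d'=d-2k\ge d/2$. There are at most $N^k=e^{o(d)}$ clients. By the Gilbert--Varshamov bound, $\{\pm1\}^{d'}$ contains $e^{\Omega(d')}$ vectors with pairwise Hamming distances at least $d'/3$. After scaling, we can give each client $c_S$ a unit vector $x_S\in\mathbb R^{d'}$ so that these vectors have pairwise distances at least $2/\sqrt3>1$.

Let $\gamma(u)=(u,u^2,\dots,u^{2k})$ be the moment curve, and let $g_S(u)=\prod_{v\in S}(u-v)^2$. Since $\deg g_S\le2k$, some $y_S\in\mathbb R^{2k}$ satisfies $\langle y_S,\gamma(u)\rangle=g_S(0)-g_S(u)$ for all $u$. Place the core node $u$ at $(\varepsilon^2\gamma(u),0)$ and the client $c_S$ at $(\varepsilon y_S,x_S)$. Their squared distance is
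\[
1+\varepsilon^2\|y_S\|^2+2\varepsilon^3\bigl(g_S(u)-g_S(0)\bigr)+\varepsilon^4\|\gamma(u)\|^2 .
\]
The polynomial $g_S$ vanishes on $S$ and is at least $1$ on $[N]\setminus S$. So for small $\varepsilon>0$, the members of $S$ are strictly closer to $c_S$ than all other core nodes and clients.

Under greedy latency, $S\cup\{c_S\}$ therefore decodes $|S|+1$ files. Any $|S|$ of these files satisfy~\eqref{eq:pliable}, because $H(X_{c_S})\le M$. Since $\eta=O(1/\ln d)$ and $2\ln T=\ln d-O(\ln\ln d)$, Lemma~\ref{lem:converse} completes the proof.
\end{proof}

Much more storage can be needed without coding. Say that an assignment uses \emph{replication} if the files are cut into equal pieces and every node stores some of the pieces verbatim. The next proof adapts the standard hyperplane example for set cover.

\begin{proposition}\label{prop:repl}
For each $r\ge2$ and $k=2^{r-1}+1$, there is a unit-weight network with $n<6k$ nodes on which replication needs capacity $(\frac12-o(1))\log_2n$ to achieve greedy latency.
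\end{proposition}

\begin{proof}
The core is $\mathbb F_2^r$. For each nonconstant affine function $\psi:\mathbb F_2^r\to\mathbb F_2$, add a client adjacent to the $k-1$ points where $\psi=1$. Then $n=3\cdot2^r-2<6k$, and each client must store every piece that its neighbors lack.

If a piece is stored at $q$ core nodes, then at least $2^{r+1-q}-2$ nonconstant affine functions vanish at all of them. At capacity $M$, the mean of $q$ over all pieces is at most $2^rM/k\le2M$. By convexity, the clients store at least $k(2^{r+1}4^{-M}-2)$ files' worth of pieces in total. This total is at most $2^{r+1}M$, so $k\le(M+1)4^M$.
\end{proof}

\section{Assignments that Achieve Greedy Latency}\label{sec:upper}

We now match the three bounds of Theorem~\ref{thm:lower}. Each assignment is built from \emph{layers}: a node stores its share of every layer, and the capacities add. Files are vectors over a field with at least $n$ elements, and their length is divisible by $1,\dots,k$. In a layer that stores whole files, we call a set of $j$ nodes \emph{deficient} if it holds fewer than $j$ different files. Part~(a) below is the code of~\cite{pet96}.

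\begin{lemma}\label{lem:layers}
The following hold on every network.
\begin{itemize}
\item[(a)] For real $0<a\le b$, there is a \emph{priority layer for $[a,b]$}, of capacity at most $1+\ln(b/a)$, in which any $j$ nodes decode $j$ files whenever $j\in[a,b]\cap[k]$.
\item[(b)] If each node draws $m$ files uniformly and independently, with replacement, then a fixed set of $j\le k$ nodes is deficient with probability at most $\bigl(e(j/k)^{m-1}\bigr)^j$.
\item[(c)] Let $J\ge1$. If we can give each node at most three files so that no $S_j(i)$ with $J\le j\le k/4$ is deficient, then $M(G,k)\le\ln J+7$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By shrinking the interval, we may assume $a,b\in[k]$. For each $f\le b$, cut $W_f$ into $\max\{a,f\}$ pieces, encode them with a Reed--Solomon code of length $n$, and give one coded piece to each node. Any $j$ nodes with $a\le j\le b$ decode $W_1,\dots,W_j$. The capacity is $1+\sum_{f=a+1}^b1/f\le1+\ln(b/a)$.

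(b) The draws of a deficient set all lie in some set of $j$ files. This has probability at most $\binom kj(j/k)^{mj}$, and $\binom kj\le(ek/j)^j$.

(c) Add priority layers for $[1,J]$ and $[k/4,k]$. The total capacity is at most $3+(1+\ln J)+(1+\ln4)$.
\end{proof}

\begin{remark}
If files cannot be split, as in~\cite{pc26}, group $W_1,\dots,W_b$ into consecutive blocks of sizes $a,a,2a,4a,\dots$, truncating the last block. Give each node one Reed--Solomon symbol of each block. This yields~(a) with $1+\lceil\log_2(b/a)\rceil$ linear combinations of whole files per node. All upper bounds below then hold up to a constant factor.
\end{remark}

\subsection{General networks}

\begin{theorem}\label{thm:general}
Every network with $n$ nodes satisfies $M(G,k)\le\ln R+\ln\ln R+10$.
\end{theorem}

\begin{proof}
If $k\le R$, use the priority layer for $[1,k]$. Otherwise $\ln n\le R\ln k$. Put $J=8R\ln R$, and note that $1+\ln J<4\ln R$ because $R\ge16$. It suffices to verify the hypothesis of Lemma~\ref{lem:layers}(c), which is vacuous unless $k\ge4J$. In that case $\ln(k/J)\ge1$, so $\ln k\le(1+\ln J)\ln(k/J)$. Hence
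\[
J\ln(k/J)\ge\frac{J\ln k}{1+\ln J}>2R\ln k\ge2\ln n .
\]
Give each node three random files. For $J\le j\le k/4$, a $j$-site is deficient with probability at most
\[
\bigl(e(j/k)^2\bigr)^j\le(j/k)^j\le(J/k)^J<n^{-2},
\]
since $x\ln(k/x)$ increases for $x\le k/e$. There are at most $n^2$ sites, so some outcome makes none of these sites deficient.
\end{proof}

\begin{corollary}
Over networks with $n$ nodes, the suprema of $M(G,k)$ and of $\Mbar(G,k)$ are both $\ln R+O(\ln\ln R)$. Their maxima over $k$ are $\ln\ln n+O(\ln\ln\ln n)$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower}(a) and~\ref{thm:general}. We always have $R=O(\ln n)$, and $k=\lfloor\ln n\rfloor$ gives $R=\Theta(\ln n/\ln\ln n)$.
\end{proof}

In particular, the networks of Proposition~\ref{prop:repl} need only constant capacity once coding is allowed.

\subsection{Networks with an excluded minor}

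Let $\mu\ge1$ be an integer. Call $G$ \emph{$\mu$-sparse} if every simple minor of $G$ has at most $\mu$ times as many edges as vertices. Planar graphs are $3$-sparse, and graphs of treewidth at most $\mu$ are $\mu$-sparse. Graphs with no $K_h$ minor are $O(h\sqrt{\ln h})$-sparse~\cite{kos84,tho84}.

\begin{theorem}\label{thm:minor}
If $G$ is $\mu$-sparse, then for all edge weights and all $k$,
\[
M(G,k)\le2\sqrt{5+\ln\mu}+4 .
\]
If $G$ is planar, then $M(G,k)<5$.
\end{theorem}

The proof uses a coloring lemma, which combines two known techniques. The first is Clarkson--Shor sampling~\cite{cs89}; see~\cite{accls09} for related colorings of geometric ranges. The second is the construction of minors from balls and Voronoi cells~\cite{bcejlmp21,bc26}.

\begin{lemma}\label{lem:color}
If $G$ is $\mu$-sparse and $j\in[n]$, then $V$ can be colored with $6\mu j$ colors so that no color occurs twice in any $j$-site.
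\end{lemma}

\begin{proof}
Assume $j\ge2$, since $j=1$ is trivial. If $x$ lies on a shortest path from $i$ to $v$, then every node $w$ satisfies
\[
\tau(x,w)-\tau(x,v)\ge\tau(i,w)-\tau(i,v).
\]
Ties are broken in the same way at $i$ and at $x$, so
\begin{equation}\label{eq:order}
v\prec_iw\quad\Longrightarrow\quad v\prec_xw .
\end{equation}

For nonempty $Q\subseteq V$, let the \emph{cell} of $v\in Q$ consist of the nodes $x$ for which $v$ is the first member of $Q$ in $\prec_x$. By~\eqref{eq:order}, each cell is connected. Contracting the cells gives a simple minor $G_Q$ with vertex set $Q$.

Suppose that $Q\cap S_j(i)=\{u,v\}$ with $u\prec_iv$. By~\eqref{eq:order}, a shortest path from $i$ to $v$ stays within the cells of $u$ and $v$. It starts in the first and ends in the second, so $uv$ is an edge of $G_Q$.

Let $\Gamma$ be the graph that joins two nodes when they lie in a common $j$-site. Fix $Y\subseteq V$, and form $Q$ by keeping each node of $Y$ independently with probability $1/j$. By the previous paragraph, each edge of $\Gamma[Y]$ belongs to $G_Q$ with probability at least $j^{-2}(1-1/j)^{j-2}\ge1/(ej^2)$. Therefore
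\[
\frac{|E(\Gamma[Y])|}{ej^2}\le\mu\,\E|Q|=\frac{\mu|Y|}{j}.
\]
So every nonempty induced subgraph of $\Gamma$ has a vertex of degree at most $2e\mu j<6\mu j$. Repeatedly delete such a vertex, and color the vertices in the reverse order of deletion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
Apply Lemma~\ref{lem:color} to the $k$-sites, using $N=6\mu k$ colors. Set $B=5+\ln\mu$ and $m=2+\lceil\sqrt B\rceil$, and note that $e^2N/k\le e^{B-1}$.

Give each \emph{color} $m$ random files. Let $j\le ke^{-\sqrt B}$. By the calculation in Lemma~\ref{lem:layers}(b), the expected number of deficient sets of $j$ colors is at most
\begin{align*}
\Bigl(\frac{eN}{j}\Bigr)^j\bigl(e(j/k)^{m-1}\bigr)^j
&=\Bigl(\frac{e^2N}{k}(j/k)^{m-2}\Bigr)^j\\
&\le e^{-j}.
\end{align*}
Since $\sum_{j\ge1}e^{-j}<1$, some outcome has no deficient set of any such size.

Let each node store the files of its color. The nodes of $S_j(i)\subseteq S_k(i)$ have distinct colors, so they hold at least $j$ files whenever $j\le ke^{-\sqrt B}$. A priority layer for $[ke^{-\sqrt B},k]$ handles the other values of $j$. The capacity is at most $m+1+\sqrt B\le2\sqrt B+4$.

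If $G$ is planar and $k\ge18$, apply Lemma~\ref{lem:color} with $j=\lfloor k/18\rfloor$ instead. It uses at most $k$ colors, so we can give each color its own file. This layer of capacity $1$ serves all sites of size at most $k/18$; for $k<18$ it is not needed. Adding a priority layer for $[k/18,k]$ gives capacity at most $2+\ln18<5$.
\end{proof}

Together with Theorem~\ref{thm:lower}(b), this gives the following.

\begin{corollary}\label{cor:minor}
As $h\to\infty$, the supremum of $M(G,k)$ over all $k$ and all networks with no $K_h$ minor lies between $\frac13\sqrt{\ln h}$ and $(2+o(1))\sqrt{\ln h}$. The same bounds hold for $\Mbar$, and for networks of treewidth at most $h$.
\end{corollary}

\subsection{Euclidean networks}

The next bound matches Theorem~\ref{thm:lower}(c), including the leading constant.

\begin{theorem}\label{thm:euclid}
Every network in $\mathbb R^d$ satisfies $M(G,k)\le\ln d+9$ for all $k$.
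\end{theorem}

\begin{proof}
We first recall Stone's argument~\cite{sto77} that a node $v$ lies in $S_j(i)$ for at most $5^dj$ nodes $i$. By volume, a maximal set of unit vectors with pairwise distances at least $1/2$ has at most $5^d$ members. Assigning each direction to its closest member splits the directions from $v$ into at most $5^d$ classes, with angles below $60^\circ$ inside each class.

Suppose that $q$ nodes $i\ne v$ in one class have $v\in S_j(i)$, and let $i^*$ be one farthest from $v$. By the law of cosines, all $q$ nodes are strictly closer to $i^*$ than $v$ is. Thus $q\le j-1$, and the total count is at most $1+5^d(j-1)\le5^dj$.

Now give each node three random files. For $5d\le j\le k/4$, let $A_{i,j}$ be the event that $S_j(i)$ is deficient. By Lemma~\ref{lem:layers}(b), $\Pr(A_{i,j})\le(e/16)^j$.

We use the Lov\'asz local lemma~\cite[Lemma~5.1.1]{as16}. It says that all the events can be avoided if there are numbers $x_A\in[0,1)$ with
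\[
\Pr(A)\le x_A\prod_{A'}(1-x_{A'})\qquad\text{for every }A,
\]
where $A'$ ranges over the other events whose sites meet that of $A$. Take $x_{A_{i,j}}=(e/8)^j$. Since $j\le(4/e)^j$, the sum of $x_A$ over the events whose sites contain a fixed node is at most
\[
5^d\sum_{j\ge5d}j(e/8)^j\le5^d\sum_{j\ge5d}2^{-j}=2(5/32)^d<\tfrac12 .
\]
For $A=A_{i,j}$, each of the $j$ nodes of $S_j(i)$ thus contributes a factor of at least $1/2$ to the product. The condition holds because $(e/8)^j2^{-j}=(e/16)^j$. Lemma~\ref{lem:layers}(c) with $J=5d$ finishes the proof.
\end{proof}

\subsection{The network-wide average}

Finally, consider the average latency $L_{\mathrm{avg}}=\frac1{nk}\sum_{i,f}\ell_f^{(i)}$ studied in~\cite{akc24,pc26}. Here a gain at one node may offset a loss at another, and constant capacity is enough.

\begin{proposition}\label{prop:avg}
For every network and every $k$, some assignment of capacity at most $3.3$ satisfies
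\[
L_{\mathrm{avg}}\le\frac1{nk}\sum_{i=1}^n\sum_{j=1}^k\lambda_j^{(i)} .
\]
\end{proposition}

\begin{proof}
Give each node an independent, uniformly random pair of distinct files, and add a priority layer for $[3k/4,k]$. The capacity is at most $3+\ln(4/3)<3.3$.

Let $Z_{i,j}$ count the files that $S_j(i)$ does not decode. If $j\ge3k/4$, then $Z_{i,j}\le k-j$. If $j<3k/4$, then
\[
\E Z_{i,j}\le k(1-2/k)^j\le ke^{-2j/k}\le k-j,
\]
because $e^{-2y}\le1-y$ on $[0,3/4]$. Since $Z_{i,k}=0$,
\begin{align*}
\E\sum_{f=1}^k\ell_f^{(i)}&\le\sum_{j=1}^{k-1}\bigl(\lambda_{j+1}^{(i)}-\lambda_j^{(i)}\bigr)\E Z_{i,j}\\
&\le\sum_{j=1}^{k-1}\bigl(\lambda_{j+1}^{(i)}-\lambda_j^{(i)}\bigr)(k-j)=\sum_{j=1}^k\lambda_j^{(i)} .
\end{align*}
Sum over $i$ and choose an outcome that does not exceed the mean.
\end{proof}

\section{Discussion and Future Work}

No fixed capacity delivers greedy latency on all networks, but with coding the required capacity grows very slowly. We found its leading term as a function of the number of nodes and of the Euclidean dimension, and its order of growth as a function of the excluded clique minor.

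Several constants remain open. Corollary~\ref{cor:minor} leaves a gap between $\frac13$ and $2$. The worst case for planar networks lies between $4/3$, by Example~\ref{ex:cycle}, and $5$. We have not optimized the constant in Proposition~\ref{prop:avg}. It would also be useful to replace the random layers by explicit ones, and to know how well $M(G,k)$ can be approximated for a given network.

\end{document}
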